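# TWISTING THE ALIVE PARTICLE FILTER ONLY ONCE

Claude

*Autonomous unpublished manuscript*

> *Abstract:* The optimal twist of the alive particle filter depends on the model parameter, and computing it amounts to solving the model. We ask what particle marginal Metropolis–Hastings can achieve with a single twist, prepared in advance and used at every parameter value. Let there be $n$ observations and $N$ alive particles. Under strong mixing and regularity conditions, bounded inefficiency is attainable exactly when $N$ is at least of order $\sqrt n$, whereas the untwisted filter needs order $n$. For $1\ll N\ll\sqrt n$, the least inefficiency over all such twists and all proposals is $\exp\{(\mathcal E+o(1))n/N^2\}$, where $\mathcal E$ is the value of an equilibrium problem. It is attained by averaging the optimal twists of nearby parameters. Compared with twisting at the maximum likelihood estimate, this divides the exponent by a factor between two and three, and by exactly three for a scalar parameter. In the special case where the parameter does not affect which simulations are accepted, a bounded $N$ suffices.

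## 1. Introduction

A hidden Markov model (HMM) describes a time series through an unobserved Markov chain, each state of which emits one observation. Often the emission can be simulated but its density cannot be evaluated. Approximate Bayesian computation (ABC) then replaces the likelihood by the probability that each of $n$ simulated observations falls in a window around the recorded one. The alive particle filter [12] estimates this probability without bias by simulating, at each time, until $N$ particles have hit the window. The estimate can be used in a particle marginal Metropolis–Hastings (PMMH) sampler [2]. Existing theory and tuning advice take $N$ proportional to $n$ [4, 15, 16], so an iteration costs order $n^2$ simulations.

Twisting [17] draws one particle at each time from a tilted law. Persing and Jasra [13] carried this idea over to the alive filter. The optimal twist is an eigenfunction of the model, so it changes with the parameter $\theta$, and methods that approximate it [1, 5, 11] treat one $\theta$ at a time. Section 8 of [13] suggests that a gain confined to part of the parameter space may still help PMMH. In the experiments there, a twist borrowed from the Gaussian member of the stable family helps at stability index $1.95$ but not at $1.75$.

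This paper asks how far one twist can reach. Suppose that we may prepare a twist as carefully as we like, but must then use it for every $\theta$. How many particles does PMMH need, and which twist should we prepare? We show that order $\sqrt n$ particles are necessary and sufficient. Below this threshold we find the exact exponential loss and a twist that minimises it.

The threshold comes from the ABC window, whose indicator is a factor of the optimal twist. When $\theta$ moves by $\delta$, this indicator flips with probability of order $\delta$. The squared distance between optimal twists is therefore of order $\delta$ rather than $\delta^2$. The logarithm of the estimate's relative second moment rises by about $n\delta/N$, while the log posterior falls by about $n\delta^2$. These balance at $\delta\approx1/N$.

Among earlier results, importance sampling from the smoothing law at one reference parameter is analysed in [6]; Theorem 6.4 below is a particle analogue of that idea. The correlated pseudo-marginal method [8] also leads to order $\sqrt n$ samples, for smooth random effects models and by a different mechanism. Samplers built on conditional particle filters [18] can use fewer particles, but they evaluate the model's densities. Coupling two simulators through their random inputs is the basis of multifidelity ABC [14]. We know of no earlier lower bound over all parameter-free twists, nor of a determination of the best one.

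Section 2 fixes notation and Section 3 describes the models. Section 4 reviews the algorithms, and Section 5 introduces fixed twists. Section 6 gives the assumptions and results, which are proved in the appendix. Section 7 contains two examples and Section 8 a discussion.

## 2. Notation and definitions

The parameter lies in a compact set $\Theta\subset\mathbb R^d$. A *particle* is a pair $x=(k,v)$. Its parent state $k$ lies in a metric space $R$, and its *seed* $v$ collects the random inputs of one simulation step. The law $\lambda$ of the seed does not depend on $\theta$. We write $\mu(\varphi)=\int\varphi\,d\mu$, and for a function of a particle we put
$$
\bar\varphi(k)=\int\varphi(k,v)\,\lambda(dv),\qquad \|\varphi\|^2=\sup_k\int\varphi(k,v)^2\,\lambda(dv).
$$

Throughout, $m=N-1\ge1$. The data are deterministic and may change with $n$. The positive constants $c,C$ may change from line to line but never depend on $n$, $m$, $t$, $k$ or $\theta$. In lower bounds they do not depend on the twist either. Subscripts $\theta$ and $t$ are dropped when they are clear.

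## 3. Hidden Markov models

Starting from a fixed $K_0=k_0$, the simulator draws independent seeds $V_t\sim\lambda$. It sets $K_t=F_\theta(K_{t-1},V_t)$ and emits the pseudo-observation $U_\theta(K_{t-1},V_t)$. For the usual HMM, one part of the seed moves the state and another generates the emission from the new state.

Let $B_t$ be the window at time $t$. A particle is *alive* if
$$
W_{\theta,t}(k,v)=\mathbb I\{U_\theta(k,v)\in B_t\}
$$
equals one, and *dead* otherwise. Define
$$
Q_{\theta,t}f(k)=\int W_{\theta,t}(k,v)\,f(F_\theta(k,v))\,\lambda(dv),\qquad g_{\theta,t}=Q_{\theta,t}1 .
$$
The ABC likelihood is $Z(\theta)=Q_{\theta,1}\cdots Q_{\theta,n}1(k_0)$. We write $L=\log Z$, $\hat\theta$ for a maximiser of $L$, and $\pi$ for the posterior. The filter $\eta_{\theta,t}$ is the normalisation of $\delta_{k_0}Q_{\theta,1}\cdots Q_{\theta,t}$.

Let $h_{\theta,t}$ be proportional to $Q_{\theta,t+1}\cdots Q_{\theta,n}1$, scaled so that $\nu(h_{\theta,t})=1$ for the probability $\nu$ in (B1) below. The finite-horizon form of the optimal twist of [13, 17] is
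$$
H_{\theta,t}(k,v)=W_{\theta,t}(k,v)\,h_{\theta,t}(F_\theta(k,v)).
$$

## 4. Brief review of the alive twisted algorithms

### 4.1 The filter

A *twist* is a sequence of functions $\psi_t\ge0$ with $\bar\psi_t<\infty$ that are positive on alive particles.

> **Algorithm 1: alive twisted particle filter**
>
> - Step 0: Set $\xi_0=\delta_{k_0}$ and $t=1$.
> - Step 1: Put $\Phi_t=\xi_{t-1}\otimes\lambda$. Draw one particle from $\psi_t\Phi_t/\Phi_t(\psi_t)$.
> - Step 2: Draw particles from $\Phi_t$ until $N$ are alive, counting that of Step 1. Discard the last one, and call the others $x^1,\dots,x^{T-1}$.
> - Step 3: Set $G_t=m\,\Phi_t(\psi_t)/\sum_{i<T}\psi_t(x^i)$. Let $\xi_t$ be the empirical law of $F_\theta(x^i)$ over the $m$ alive particles.
> - Step 4: If $t<n$, increase $t$ and go to Step 1. Otherwise return $\widehat Z=\prod_tG_t$.

Up to the labelling of particles, this realises the change of measure (5.1) of [13]. Algorithm 4 of that paper includes a further factor involving the stopping time, which we do not use. The choice $\psi=1$ gives the alive filter. Lemma A.3 shows that $\widehat Z$ is unbiased, and that $\widehat Z=Z$ when $\psi=H_\theta$. We write
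$$
\mathcal V(\theta)=\mathbb E[\widehat Z(\theta)^2]/Z(\theta)^2 .
$$

### 4.2 The sampler

PMMH proposes $\theta'$ from a density $q(\theta,\cdot)$ and runs the filter at $\theta'$. It then applies the Metropolis–Hastings rule with the new and the stored estimates in place of the likelihoods. Let $\operatorname{var}(f)$ be the asymptotic variance of the averages of $f(\theta)$ along the stationary chain. We define the *inefficiency*, and its best value over proposals, by
$$
\tau(\psi,q)=1+\sup_{|f|\le1}\operatorname{var}(f),\qquad \tau^*(\psi)=\inf_q\tau(\psi,q).
$$
We let $\gamma\in(0,1]$ denote a lower bound on the spectral gap of the chain that uses $q$ and the exact likelihood.

## 5. Fixed twists

A twist is *fixed* if it does not depend on $\theta$. It may depend in any way on the data, on $n$ and on $N$. Since $\lambda$ is free of $\theta$, the function $\bar\psi_t$ and the sampler for the twisted seed are prepared once. Running Algorithm 1 at a new $\theta$ then needs nothing more than the simulator.

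For a compactly supported probability $\mu$ on $\mathbb R^d$, consider the fixed twist
$$
\psi_t^\mu=\int H_{\hat\theta+u/m,\,t}\;\mu(du)+\frac1m . \tag{5.1}
$$
The last term keeps it positive on particles that are alive at other parameters. The choice $\mu=\delta_0$ twists at the maximum likelihood estimate. A diffuse $\mu$ blurs the edge of the window.

More generally, we call a fixed twist *well centred* if, for all $t$,
$$
1/m\le\psi_t\le C,\qquad \bar\psi_t\ge c,\qquad \|\psi_t-H_{\hat\theta,t}\|^2\le C/m .
$$
When $m\asymp\sqrt n$, this asks for one optimal twist to within $O(n^{-1/4})$ in the norm $\|\cdot\|$. By Lemma A.2, each $\psi^\mu$ is well centred, with constants depending on $\mu$.

## 6. Optimal fixed change in measure

Put $\hat h_t(k,v)=h_{\hat\theta,t}(F_{\hat\theta}(k,v))$. For a sequence of functions $\varphi=(\varphi_t)$, define the average
$$
\langle\varphi\rangle=\frac1n\sum_{t=1}^n\frac{\eta_{t-1}(g_t)\,\eta_{t-1}(\bar\varphi_t)}{\eta_{t-1}(\bar H_t)^2},
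$$
in which $\eta$, $g$ and $H$ are taken at $\hat\theta$. We use the following assumptions.

**(B1)** There is a probability $\nu$ with $c\,\nu\le Q_{\theta,t}(k,\cdot)\le C\nu$.

**(B2)** The model is Lipschitz, in the sense that
$$
\|Q_{\theta,t}(k,\cdot)-Q_{\theta',t}(k',\cdot)\|_{TV}\le C\{|\theta-\theta'|+\operatorname{dist}(k,k')\},
$$
$$
\|\operatorname{dist}(F_\theta,F_{\theta'})\|\le C|\theta-\theta'|,\qquad \|W_{\theta,t}-W_{\theta',t}\|^2\le C|\theta-\theta'| .
$$

**(B3)** The prior density lies between $c$ and $C$ on $\Theta$, the ball of radius $c$ about $\hat\theta$ lies in $\Theta$, and
$$
cn|\theta-\hat\theta|^2\le L(\hat\theta)-L(\theta)\le Cn|\theta-\hat\theta|^2 .
$$

**(B4)** There are a positive definite matrix $\mathcal I$ and a nonzero seminorm $\chi$ such that, as $n\to\infty$ and $\delta\to0$, uniformly for bounded $u,u'$,
$$
\frac{L(\hat\theta)-L(\hat\theta+\delta u)}{n\delta^2}\to\frac12u^\top\mathcal Iu,\qquad
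\frac1\delta\big\langle|W_{\hat\theta+\delta u}-W_{\hat\theta+\delta u'}|\,\hat h^2\big\rangle\to\chi(u-u').
$$

Assumption (B1) is a strong mixing condition like those of [13, 17], and it also bounds the hit probabilities from below. Assumption (B3) and the first half of (B4) say that the likelihood has a regular maximum. The seminorm $\chi$ is a weighted rate at which seeds cross the edge of the window as $\theta$ moves.

We first record that a twist cannot improve on order $n$ particles unless it steers the pseudo-observation into the window.

**Proposition 6.1.** *Assume (B1), and let the twist depend on $\theta$ in any way. Suppose that, whatever its parent, the twisted particle is dead with probability at least $c_0>0$. Then $\tau^*(\psi)\ge e^{cn/m}$, with $c$ depending on $c_0$.*

If the hit probability given the new hidden state is at most $1-c_0$, this covers the untwisted filter. It also covers twists that are functions of the hidden state alone, the kind implemented in [13].

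**Theorem 6.2.** *Assume (B1)–(B4).*

1. *Every fixed twist satisfies $\tau^*(\psi)\ge c\,e^{cn/m^2}$.*
2. *Every well centred twist satisfies $\tau(\psi,q)\le C\gamma^{-2}e^{Cn/m^2}$.*

By (B3), a Gaussian independence proposal centred at $\hat\theta$, with variance a large multiple of $1/n$, has $\gamma\ge c$. Hence a fixed twist can give bounded inefficiency if and only if $\liminf N/\sqrt n>0$. With $N\asymp\sqrt n$, an iteration takes $O(n^{3/2})$ simulations on average.

The main theorem identifies the exponent. For a probability $\mu$ with finite second moment, let
$$
S_\mu(u)=\int\chi(u-u')\,\mu(du')-\frac12\iint\chi(u'-u'')\,\mu(du')\mu(du''),
$$
$$
\mathcal F(\mu)=\frac12\iint\chi(u-u')\,\mu(du)\mu(du')-\int u^\top\mathcal Iu\,\mu(du),\qquad \mathcal E=\sup_\mu\mathcal F(\mu).
$$
In forecasting, $S_\mu$ is known as a kernel score [10]. Also put $\sigma=\max\{\chi(u):u^\top\mathcal Iu=1\}$.

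**Theorem 6.3.** *Assume (B1)–(B4), and let $m\to\infty$ with $n/m^2\to\infty$.*

1. *For every compactly supported $\mu$,*
$$
\frac{m^2}n\log\tau^*(\psi^\mu)\to\max_u\{S_\mu(u)-u^\top\mathcal Iu\}.
$$
2. *With the infimum taken over all fixed twists,*
$$
\frac{m^2}n\log\inf_\psi\tau^*(\psi)\to\mathcal E .
$$
*The functional $\mathcal F$ has a compactly supported maximiser $\mu^*$, and $\psi^{\mu^*}$ attains this limit.*
3. *We have $\sigma^2/12\le\mathcal E\le\sigma^2/8$. The limit in part 1 equals $\sigma^2/4$ for $\mu=\delta_0$, and is no smaller for any other point mass. If $d=1$, then $\mathcal E=\sigma^2/12$, and $\mu^*$ may be taken uniform on $|u|\le\chi(1)/(2\mathcal I)$.*

The optimal twist at $\hat\theta$ is thus never the best fixed twist. On the exponential scale, averaging replaces its inefficiency by something between the square root and the cube root.

Our last result confirms that the threshold $\sqrt n$ is caused by the movement of the window.

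**Theorem 6.4.** *Assume (B1)–(B3), and suppose that $W_{\theta,t}$ does not depend on $\theta$. There is an $m_0$, independent of $n$, such that $\tau(H_{\hat\theta},q)\le C\gamma^{-2}$ for all $m\ge m_0$.*

This case arises when $\theta$ enters only the hidden dynamics and each simulation step emits from the parent state before moving it.

## 7. Two examples

**Stochastic volatility with stable noise.** Let the log volatility be a chain on a compact interval, with a positive Lipschitz transition density free of $\theta$. Let the pseudo-observation be $e^{\theta+K_t/2}S_t$, where the stable variable $S_t$ is part of the seed and has a positive density $s$. Take $B_t=[y_t-\epsilon,y_t+\epsilon]$ with bounded data. Then (B1) and (B2) hold.

A change of $\theta$ flips $W$ when $S_t$ lies between the old and new positions of a rescaled endpoint. Hence $\chi(u)=A|u|$, where
$$
A=\lim_n\Big\langle\hat h^2\sum_\pm|x^\pm|\,s(x^\pm)\Big\rangle,\qquad x_t^\pm=(y_t\pm\epsilon)\,e^{-\hat\theta-F/2}.
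$$
These averages are bounded above and away from zero, so the limit exists along subsequences. Whenever the likelihood has a regular maximum, Theorem 6.3 gives $\mathcal E=A^2/(12\mathcal I)$ along such a subsequence. The best fixed twist averages $H_\theta$ uniformly over $|\theta-\hat\theta|\le A/(2\mathcal Im)$.

**Coin tossing.** Here every quantity is explicit. Let $R$ be a single point, let $v$ be uniform on $[0,1]$, and let $U_\theta=\mathbb I\{v\le\theta\}$ with $\theta\in[1/4,3/4]$. Take a uniform prior, $B_t=\{y_t\}$, and data whose proportion of ones tends to $1/2$. Then (B1)–(B4) hold with $\mathcal I=4$ and $\chi(u)=2|u|$, so $\sigma=1$. For $1\ll m\ll\sqrt n$ we obtain the following.

| Twist | $\log\tau^*$ |
|---|---|
| None | at least $cn/m$ |
| At $\hat\theta$ | $(1+o(1))\,n/(4m^2)$ |
| Best fixed twist | $(1+o(1))\,n/(12m^2)$ |

Apart from the term $1/m$, the best twist replaces the step at $v=\hat\theta$ by a linear ramp across $|v-\hat\theta|\le1/(4m)$.

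## 8. Discussion

One twist reduces the number of alive particles that PMMH needs from order $n$ to order $\sqrt n$, and no fixed twist does better. The twist that suits the sampler is an average of optimal twists. The reason is that the inefficiency is governed by rare, long visits to parameters at distance of order $1/N$ from the mode.

The results have several limits. The mixing condition is strong, and the constants are not uniform as the window shrinks. The cost of preparing the twist is paid once and has not been counted, although it may be large for a high-dimensional simulator. The lower bounds concern Algorithm 1 with a given representation by seeds; Theorem 6.4 shows that the representation matters. Twists that vary with $\theta$ in a cheaply computable way are a natural next class to study.

## Appendix A. Proofs of the results of Section 6

We first reduce the inefficiency to the function $\mathcal V$. The arguments adapt the holding time bounds of [9] and the Dirichlet form comparison of [3].

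**Lemma A.1.** *We have $\pi(\sqrt{\mathcal V})^2\le\tau^*(\psi)\le9\,\pi(\sqrt{\mathcal V})^2$ and $\tau(\psi,q)\le9\,\pi(\mathcal V)/\gamma^2$.*

*Proof.* Let $P_\theta$ be the law of $w=\widehat Z/Z$. The chain on $(\theta,w)$ is reversible for $\Pi=\pi(d\theta)\,wP_\theta(dw)$. Its accepted moves have stationary flow
$$
\min\{\pi(\theta)q(\theta,\theta')w,\ \pi(\theta')q(\theta',\theta)w'\}\,d\theta\,d\theta'\,P_\theta(dw)P_{\theta'}(dw').
$$
Let $\mathcal D(\varphi)$ be half the integral of $(\varphi-\varphi')^2$ against this flow, where a prime denotes evaluation at the second point. With $f_0=f-\pi(f)$, the spectral theorem gives
$$
\operatorname{var}(f)=2\sup_\varphi\{2\Pi(f_0\varphi)-\mathcal D(\varphi)\}-\pi(f_0^2).
$$

Let $\alpha(\theta,w)$ be the acceptance probability, so that $\mathcal D(\varphi)\le2\Pi(\alpha\varphi^2)$. Choose $f=\pm1$ with $\pi(f)=0$, and take $\varphi=\frac12f\min(1/\alpha,j)$ with $j\to\infty$. This gives $\tau\ge\Pi(1/\alpha)$. Now $\alpha\le r(\theta)/(\pi(\theta)w)$, where $r=\int\pi(\theta')q(\theta',\cdot)\,d\theta'$ has integral at most one. By Cauchy–Schwarz,
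$$
\tau\ge\int\pi^2\mathcal V/r\ge\pi(\sqrt{\mathcal V})^2 .
$$

Next let $J$ be the flow of the exact chain, and put $\tilde J=J\otimes wP_\theta\otimes w'P_{\theta'}$. We have $J(D\times D^c)\ge\gamma\pi(D)\pi(D^c)$ for every set $D$. Apply this to the level sets of the conditional mean of $\varphi$ given $\theta$, and use Jensen's inequality. For $|f|\le1$ this yields
$$
|\Pi(f_0\varphi)|\le\gamma^{-1}\tilde J(|\varphi-\varphi'|).
$$
The PMMH flow is at least $\tilde J/\max(w,w')$, and $\tilde J(\max(w,w'))\le2\pi(\mathcal V)$. Cauchy–Schwarz gives $\Pi(f_0\varphi)^2\le4\gamma^{-2}\pi(\mathcal V)\mathcal D(\varphi)$, so $\operatorname{var}(f)\le8\pi(\mathcal V)/\gamma^2$.

For an independence proposal the flow is $\Pi\otimes\Pi/\max(\tilde w,\tilde w')$, where $\tilde w=\pi w/q$. The same argument with $\Pi\otimes\Pi$ in place of $\tilde J$ gives $\operatorname{var}(f)\le8\int\pi^2\mathcal V/q$. Take $q\propto\pi\sqrt{\mathcal V}$, and recall that $\mathcal V\ge1$. ∎

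We note for later use that (B3) implies
$$
\pi(\theta)\asymp n^{d/2}e^{L(\theta)-L(\hat\theta)}. \tag{A.1}
$$

The next lemma collects standard consequences of forgetting [7]. Let $\phi_{r,t}(\xi)$ be the normalisation of $\xi Q_{r,t}$, where $Q_{r,t}=Q_{r+1}\cdots Q_t$.

**Lemma A.2.** *Under (B1), the functions $g$, $h$ and $\bar H$ lie between $c$ and $C$. There is $\rho<1$ such that, given $|f|\le1$ and a probability $\xi'$, some $|f'|\le1$ satisfies*
$$
|\phi_{r,t}(\xi)(f)-\phi_{r,t}(\xi')(f)|\le C\rho^{t-r}|\xi(f')-\xi'(f')|\quad\text{for all }\xi. \tag{A.2}
$$
*If (B2) also holds, then $g$, $h$, $\bar H$ (in supremum norm) and $\eta$ (in total variation) are Lipschitz in $\theta$, and*
$$
\|H_{\theta,t}-W_{\theta,t}\hat h_t\|\le C|\theta-\hat\theta| . \tag{A.3}
$$

*Proof.* For bounded $\varphi>0$, (B1) bounds $\sup Q_t\varphi/\inf Q_t\varphi$, which gives the first claim. The kernel $P^\varphi f=Q_{r,t}(\varphi f)/Q_{r,t}\varphi$ is a product of $t-r$ Markov kernels, each with Doeblin constant at least $c$. It therefore contracts oscillations by $\rho^{t-r}$. With $G=Q_{r,t}1$, the difference in (A.2) equals
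$$
(\xi-\xi')\big(G\,\{P^1f-\phi_{r,t}(\xi')(f)\}\big)\big/\xi(G),
$$
and (A.2) follows.

Now replace $Q_{\theta,r}$ by $Q_{\theta',r}$ one index at a time. For $r\le t$ this moves $\eta_t$ by $O(\rho^{t-r}|\theta-\theta'|)$. For $r>t$ it multiplies $Q_{r-1,n}1$ by a function $1+O(|\theta-\theta'|)$ that is bounded away from zero. By the contraction, $\log Q_{t,n}1$ changes by a function of oscillation $O(\rho^{r-t}|\theta-\theta'|)$. Summing over $r$ gives the Lipschitz bounds. Finally, (B2) makes $h_t\propto Q_{t+1}h_{t+1}$ Lipschitz in $k$, and its bound on $F_\theta$ then gives (A.3). ∎

We now remove the stopping time. Fix $t$ and $\xi_{t-1}$, and put
$$
p=\Phi(W),\qquad a=H/\Phi(H),\qquad b=\psi/\Phi(\psi).
$$
A *tour* is a sequence of independent draws from $\Phi$, ending with the first alive one. Let $[\varphi]$ be $p$ times the sum of $\varphi$ over a tour. Let $\mathbb E_0$ refer to $m$ independent tours, and let $\mathbf a,\mathbf b$ be the averages of $[a],[b]$ over them. Under (B1), $p\ge c$ and $c\le[a]\le C$.

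Wald's identities give
$$
\mathbb E_0[\varphi]=\Phi(\varphi),\qquad \mathbb E_0\big([\varphi][\varphi']\big)=p\,\Phi(\varphi\varphi')\quad\text{if }\Phi(\varphi)=\Phi(\varphi')=0. \tag{A.4}
$$
By approximation, the second holds when one function is bounded and the other is integrable.

**Lemma A.3.** *The particles retained at time $t$ have, as an unordered collection, the law of $m$ tours reweighted by the density $\mathbf b$. Moreover, $\widehat Z/Z=\prod_t\mathbf a_t/\mathbf b_t$.*

*Proof.* Under the density $\mathbf b$, one tour has density $[b]$ and the others are ordinary. Expand $[b]$ over the position of a marked particle. The reweighted tour consists of the dead part of an ordinary tour, then a marked particle with law $b\Phi$, and then, if that particle is dead, one more ordinary tour.

In Algorithm 1 the twisted particle is followed by $m$ tours if it is alive and by $m+1$ if it is dead. The final particle is discarded, so the two descriptions agree.

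We have $G_t=p_t/\mathbf b_t$ and $\mathbf a_t=p_t\,\xi_t(Q_{t,n}1)/\xi_{t-1}(Q_{t-1,n}1)$. The product of the $\mathbf a_t$ telescopes to $\prod_tp_t/Z$. ∎

Since $\mathbf b>0$ and $\mathbb E_0\mathbf a=1$, the estimate is unbiased. Let $\mathbb E_*$ denote expectation when the tours at each time have density $\mathbf a_t$. Then
$$
\mathcal V=\mathbb E_0\prod_t\frac{\mathbf a_t^2}{\mathbf b_t}=\mathbb E_*\prod_t\frac{\mathbf a_t}{\mathbf b_t}. \tag{A.5}
$$

The next lemma replaces the particle cloud by the exact filter.

**Lemma A.4.** *Assume (B1) and (B2). Let $|\theta-\hat\theta|\le C/m$, and let $\varphi_t\ge0$ be deterministic with $\bar\varphi_t\le C/m$. Suppose that the tours at each time have a conditional density whose second moment under $\mathbb E_0$ is at most $C$. Then*
$$
Y=\frac1m\sum_t\frac{p_t\Phi_t(\varphi_t)}{\Phi_t(H_t)^2}-\frac nm\langle\varphi\rangle
$$
*satisfies $\mathbb E|Y|\le\log\mathbb Ee^{|Y|}\le Cnm^{-5/2}$.*

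*Proof.* Let $D$ be the sum of $|\xi_{t-1}(f)-\eta_{\theta,t-1}(f)|$ over $t$ and over $f\in\{g_t,\bar H_t,m\bar\varphi_t\}$. Lemma A.2 gives $|Y|\le C(D+n/m)/m^2$. Write
$$
\xi_t-\eta_t=\sum_{r\le t}\{\phi_{r,t}(\xi_r)-\phi_{r,t}(\phi_{r-1,r}(\xi_{r-1}))\}.
$$
Under $\mathbb E_0$, the measure $\xi_r$ is the empirical law of $m$ independent draws from $\phi_{r-1,r}(\xi_{r-1})$. Apply (A.2) and Cauchy–Schwarz, and collect the terms with the same $r$. This gives $D\le\sum_rD_r$, where the $D_r\in[0,C]$ are adapted and have conditional means at most $Cm^{-1/2}$. The conditional mean of $e^{CD_r/m^2}$ is then at most $1+Cm^{-5/2}$. Multiply over $r$. ∎

We next bound one step of (A.5) from above. Put
$$
e_t=\mathbb E_0(\mathbf a^2/\mathbf b)-1=\mathbb E_0\{(\mathbf a-\mathbf b)^2/\mathbf b\},
$$
which is a function of $\xi_{t-1}$.

**Lemma A.5.** *Under (B1), a well centred twist satisfies $\mathbb E_0\{(\mathbf a^2/\mathbf b)^2\}\le C$ and*
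$$
e_t\le(1+m^{-1/4})\,\frac{p\,\Phi((a-b)^2)}m+\frac C{m^3}.
$$

*Proof.* The variable $[b]$ is at least $c/m$, has mean one, and has a bounded second moment. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\mathbb P_0(\mathbf b<1-\varepsilon)\le e^{-c\varepsilon^2m}$. Take $\varepsilon=m^{-1/4}/2$. On this event, $\mathbf a^2/\mathbf b$ and $(\mathbf a-\mathbf b)^2/\mathbf b$ are at most $Cm$. Off it, $1/\mathbf b\le1+m^{-1/4}$. Finally, (A.4) gives $\mathbb E_0(\mathbf a-\mathbf b)^2=p\,\Phi((a-b)^2)/m$. ∎

The lower bound must allow unbounded twists, so it uses a truncated distance. Fix $\kappa\ge1$ and put
$$
\Delta=|a-b|\min(|a-b|,\kappa).
$$
Under any probability measure, the mean of $|a-b|$ is at most $\sqrt x+x$, where $x$ is the mean of $\Delta$.

**Lemma A.6.** *Under (B1), every twist satisfies*
$$
\log\mathcal V\ge\frac cm\sum_t\mathbb E_*\Phi_t(\Delta_t). \tag{A.6}
$$
*For large $m$ there is also a law $\mathbb E_\dagger$, whose one-step densities are bounded by $C$, such that*
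$$
\log\mathcal V\ge\frac{1-Cm^{-1/4}}m\sum_t\mathbb E_\dagger\{p_t\Phi_t(\Delta_t)\}-\frac{Cn}{m^3}. \tag{A.7}
$$

*Proof.* Condition on the past. Let $\varphi$ be $b-a$ clipped to $[-\kappa,\kappa]$. Put $y=[\varphi-\Phi(\varphi)]$, and let $X$ be the average of $y$ over the $m$ tours. Since $\varphi^2\le\Delta$, (A.4) gives
$$
\mathbb E_0\{(\mathbf b-\mathbf a)X\}=\frac{p\,\Phi(\Delta)}m,\qquad
\mathbb E_0(\mathbf aX^2)=\frac{(m-1)\mathbb E_0y^2+\mathbb E_0([a]y^2)}{m^2}\le\Big(1+\frac Cm\Big)\frac{p\,\Phi(\Delta)}m . \tag{A.8}
$$

The description of the reweighted tour in Lemma A.3 shows that $\mathbb E_0([b]y^2)\le C\Phi(\varphi^2+b\varphi^2)$. This is at most $C\Phi(\Delta)$, because $b\le a+|a-b|$. Hence $\mathbb E_0(\mathbf bX^2)\le C\Phi(\Delta)/m$, and
$$
\mathbb E_*\log\frac{\mathbf a}{\mathbf b}\ge\mathbb E_0(\sqrt{\mathbf a}-\sqrt{\mathbf b})^2\ge\frac{\big(\mathbb E_0\{(\mathbf b-\mathbf a)X\}\big)^2}{2\,\mathbb E_0\{(\mathbf a+\mathbf b)X^2\}}\ge\frac{c\,\Phi(\Delta)}m .
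$$
Jensen's inequality in (A.5) now gives (A.6).

For (A.7), put $\beta=m^{-1/4}$ and $z=\mathbf b/\mathbf a-1$, so that $\mathbb E_*z=0$. Let $\tilde z$ be $z$ clipped to $[-\beta,\beta]$, and put $\zeta=\mathbb E_*\tilde z-\tilde z$. Let $\mathbb E_\dagger$ have one-step density $(1+\zeta)\mathbf a$. Jensen's inequality under this law gives $\log\mathcal V\ge\sum_t\mathbb E_\dagger\Gamma_t$, where
$$
\Gamma=-\mathbb E_*\big\{(1+\zeta)\log\big((1+z)(1+\zeta)\big)\big\}.
$$
Write $\omega(z)=z-\log(1+z)$. We have $\omega(z)\ge\omega(\tilde z)\ge(1-C\beta)\tilde z^2/2$, and also $|\zeta|\le2\beta$ and $\mathbb E_*\zeta^2\le\mathbb E_*\tilde z^2$. Therefore
$$
\begin{aligned}
\Gamma&=\mathbb E_*(z\tilde z)+\mathbb E_*\{(1+\zeta)\omega(z)\}-\mathbb E_*\{(1+\zeta)\log(1+\zeta)\}\\
&\ge\mathbb E_*(z\tilde z)-C\beta\,\mathbb E_*\tilde z^2\ \ge\ (1-C\beta)\,\mathbb E_*(z\tilde z).
\end{aligned}
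$$

Let $\tilde X$ be $X$ clipped to $[-\beta/2,\beta/2]$. Then $z\tilde z\ge2z\tilde X-\tilde X^2$ pointwise. Under either density $\mathbf a$ or $\mathbf b$, the variable $X$ averages $m-1$ independent centred terms and one further term. All have bounded moments whatever the twist, because the reweighted tour is no longer than two ordinary ones.

Thus $\mathbb E_0\{(\mathbf a+\mathbf b)X^{12}\}\le Cm^{-6}$, which gives $\mathbb E_0\{(\mathbf a+\mathbf b)|X-\tilde X|\}\le Cm^{-3}$. By (A.8),
$$
\mathbb E_*(z\tilde z)\ge(1-C/m)\,p\,\Phi(\Delta)/m-Cm^{-3},
$$
and (A.7) follows. ∎

The function $b$ depends on the particle cloud through its normaliser. To compare different parameters we replace it by a deterministic function. Let $M$ bound all the ratios $H_{\theta,t}/\bar H_{\theta,t}$, take $\kappa\ge M\sup\bar a$, and put
$$
\psi^\circ=\min(\psi/\bar\psi,\,M),\qquad \ell(k)=\int|a-b|(k,v)\,\lambda(dv).
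$$

**Lemma A.7.** *Under (B1), $\ |H-\bar H\psi^\circ|/\Phi(H)\le\sqrt\Delta+C\min(\ell,1)$.*

*Proof.* The left side is $|a-\bar a\psi^\circ|$. Since $0\le a\le M\bar a\le\kappa$, we have $|a-\min(b,M\bar a)|\le\sqrt\Delta$. With $r=\bar b/\bar a$ we have $b=r\bar a\,\psi/\bar\psi$, so
$$
|\min(b,M\bar a)-\bar a\psi^\circ|\le M\bar a\min(|r-1|,1).
$$
Finally, $\bar a|r-1|=|\bar b-\bar a|\le\ell$. ∎

We can now prove the results of Section 6.

*Proof of Proposition 6.1.* On dead particles $a=0$, so $\Phi(|a-b|)\ge c_0$ and $\Phi(\Delta)\ge c$. Apply (A.6) and Lemma A.1. ∎

*Proof of Theorem 6.4.* The last particle of each tour has $\psi\ge c$, so $\mathbf b\ge c$. By (A.4) and (A.3),
$$
e_t\le C\|H_\theta-H_{\hat\theta}\|^2/m\le C|\theta-\hat\theta|^2/m .
$$
Hence $\log\mathcal V(\theta)\le Cn|\theta-\hat\theta|^2/m$. For large $m$, (A.1) and (B3) give $\pi(\mathcal V)\le C$. Apply Lemma A.1. ∎

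*Proof of Theorem 6.2.* For a well centred twist, (B2) and (A.3) give
$$
\Phi((a-b)^2)\le C\|H_\theta-\psi\|^2\le C(|\theta-\hat\theta|+1/m).
$$
By Lemma A.5 and (A.5),
$$
\log\mathcal V(\theta)\le\frac{Cn}m\Big(|\theta-\hat\theta|+\frac1m\Big). \tag{A.9}
$$
Integrating against (A.1) gives $\pi(\mathcal V)\le Ce^{Cn/m^2}$, which proves part 2.

For part 1, note that $\min(\ell,1)^2\le4\bar\Delta$. Lemma A.7 therefore gives $\int(H/\bar H-\psi^\circ)^2d\lambda\le C\bar\Delta$ for each parent. Also $\mathbb E_*\xi_{t-1}\ge c\nu$ for $t\ge2$. So (A.6) yields
$$
\log\mathcal V(\theta)\ge\frac cm\sum_{t\ge2}(\nu\otimes\lambda)\big((H_{\theta,t}/\bar H_{\theta,t}-\psi_t^\circ)^2\big).
$$
The function $\psi^\circ$ is the same at every parameter. Where $W_\theta\ne W_{\theta'}$, one of the two ratios $H/\bar H$ is zero and the other is at least $c$. Hence
$$
\log\mathcal V(\theta)+\log\mathcal V(\theta')\ge\frac cm\sum_{t\ge2}(\nu\otimes\lambda)(|W_{\theta,t}-W_{\theta',t}|).
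$$

Choose $u_0$ with $\chi(u_0)>0$. Let $|\theta-\hat\theta|\le\delta$ and $\theta'=\theta+\delta u_0$. Since $\eta_{t-1}\le C\nu$ for $t\ge2$, (B4) shows that the right side is at least $cn\delta/m$ for small $\delta$ and large $n$. By the arithmetic–geometric mean inequality and (A.1),
$$
\pi(\sqrt{\mathcal V})\ge c\,(n\delta^2)^{d/2}\exp(cn\delta/m-Cn\delta^2).
$$
Take $\delta$ to be a small multiple of $1/m$. This proves part 1 when $n/m^2$ is large. Otherwise it follows from $\tau^*\ge1$. ∎

*Proof of Theorem 6.3, part 1.* Let $\psi=\psi^\mu$ and $\theta=\hat\theta+u/m$, with $u$ bounded. Then $\|H-\psi\|^2=O(1/m)$ and $\bar H-\bar\psi=O(1/m)$, so
$$
\Phi((a-b)^2)=\Phi((H-\psi)^2)/\Phi(H)^2+O(m^{-3/2}).
$$
For independent copies $Y,Y'$ we have $(x-\mathbb EY)^2=\mathbb E(x-Y)^2-\frac12\mathbb E(Y-Y')^2$. Apply this pointwise to the mixture (5.1). By (A.3) and (B4), $m\langle(H_\theta-\psi)^2\rangle\to S_\mu(u)$.

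By (A.5), $\mathcal V$ is the expectation of $\prod_t(1+e_t)$ under the one-step densities $\mathbf a^2/\{\mathbf b(1+e_t)\}$. Lemmas A.5 and A.4 bound it from above. For the lower bound, choose $\kappa$ so large that $\Delta=(a-b)^2$, and use (A.7) and Lemma A.4. The two bounds agree, and give
$$
\log\mathcal V(\hat\theta+u/m)=\frac n{m^2}\{S_\mu(u)+o(1)\},
$$
uniformly for bounded $u$.

Substitute $\theta=\hat\theta+u/m$ in $\pi(\sqrt{\mathcal V})$. By (A.1) and (B4), the integrand on bounded sets is
$$
(n/m^2)^{d/2}\exp\Big(\frac n{2m^2}\{S_\mu(u)-u^\top\mathcal Iu+o(1)\}\Big).
$$
For all $u$, (A.9) and (B3) bound the exponent by $(n/m^2)(C+C|u|-c|u|^2)$. Laplace's method and Lemma A.1 complete the proof. ∎

*Proof of part 2.* We first construct $\mu^*$. Since $\chi(u)\le C|u|$, a maximising sequence for $\mathcal F$ has bounded second moments. Along a weakly convergent subsequence, the first term of $\mathcal F$ converges by uniform integrability and the second is upper semicontinuous. So a maximiser $\mu^*$ exists.

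Differentiating $\mathcal F((1-\varepsilon)\mu^*+\varepsilon\delta_u)$ at $\varepsilon=0$ gives
$$
S_{\mu^*}(u)-u^\top\mathcal Iu\le\mathcal E\quad\text{for all }u .
$$
The left side has $\mu^*$-mean $\mathcal E$, so equality holds $\mu^*$-almost everywhere. It also tends to $-\infty$ as $|u|\to\infty$, so $\mu^*$ has compact support. By part 1, $\psi^{\mu^*}$ has exponent $\mathcal E$.

It remains to bound an arbitrary fixed twist from below. Fix a finitely supported $\mu=\sum_j\mu_j\delta_{u_j}$. For $|x|\le n^{-1/2}$, put $\theta_j=\hat\theta+u_j/m+x$. Let $D_t$ be the set of particles on which the indicators $W_{\theta_j,t}$ are not all equal. By (B2), it has $\lambda$-probability at most $C/m$ for each parent. Define
$$
\varphi_{j,t}=\mathbb I_{D_t}\,(H_{\theta_j,t}-\bar H_{\theta_j,t}\psi_t^\circ)^2,\qquad\text{so that }\bar\varphi_{j,t}\le C/m .
$$

We claim that, at the parameter $\theta_j$ and for every particle cloud,
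$$
\Phi(\Delta)\ge\Phi(\varphi_j)/\Phi(H)^2-Cm^{-3/2}. \tag{A.10}
$$
The first term on the right is at most $C_1/m$ for some constant $C_1$, so we may assume that $\Phi(\Delta)\le C_1/m$. Then $\xi_{t-1}(\ell)\le Cm^{-1/2}$. The left side of Lemma A.7 is bounded, so its square is at most $\Delta+C\ell$. Integrating this over $D_t$ proves (A.10).

Now (A.7), (A.10) and Lemma A.4 give
$$
\log\mathcal V(\theta_j)\ge\frac nm\langle\varphi_j\rangle-o(n/m^2),
$$
uniformly in $x$ and in the twist. By Lemma A.2, replacing $H_{\theta_j}$ by $W_{\theta_j}\hat h$ and $\bar H_{\theta_j}$ by $\bar H_{\hat\theta}$ changes $\langle\varphi_j\rangle$ by $O(m^{-3/2})$. The function $\bar H_{\hat\theta}\psi^\circ$ does not depend on $j$. A mean square about any point is at least the variance, so pointwise
$$
\sum_j\mu_j\,(W_{\theta_j}\hat h-\bar H_{\hat\theta}\psi^\circ)^2\ge\frac12\sum_{i,j}\mu_i\mu_j\,|W_{\theta_i}-W_{\theta_j}|\,\hat h^2 .
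$$
The right side vanishes outside $D_t$. Since $mx\to0$, (B4) yields
$$
\sum_j\mu_j\{\log\mathcal V(\theta_j)+2L(\theta_j)-2L(\hat\theta)\}\ge\frac n{m^2}\{\mathcal F(\mu)-o(1)\}.
$$

For each $j$, $\pi(\sqrt{\mathcal V})$ is at least the integral of $(\pi\sqrt{\mathcal V})(\theta_j)$ over $|x|\le n^{-1/2}$. Average over $j$, and use the weighted arithmetic–geometric mean inequality with (A.1). This gives
$$
2\log\pi(\sqrt{\mathcal V})\ge\frac n{m^2}\{\mathcal F(\mu)-o(1)\}.
$$
Apply Lemma A.1, and then let $\mu$ approximate $\mu^*$. ∎

*Proof of part 3.* Let $r^2=\int u^\top\mathcal Iu\,\mu(du)$. Since $\chi(u)\le\sigma(u^\top\mathcal Iu)^{1/2}$, Cauchy–Schwarz gives
$$
\mathcal F(\mu)\le\sigma r/\sqrt2-r^2\le\sigma^2/8 .
$$

Choose $u_0$ with $u_0^\top\mathcal Iu_0=1$ and $\chi(u_0)=\sigma$. Let $\mu$ be the law of $Xu_0$, with $X$ uniform on $[-\sigma/2,\sigma/2]$. Then
$$
\mathcal F(\mu)=\sigma^2/6-\sigma^2/12=\sigma^2/12 .
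$$
Direct integration also gives $S_\mu(xu_0)\le x^2+\sigma^2/12$ for all real $x$. When $d=1$, parts 1 and 2 therefore show that $\mathcal E=\sigma^2/12$ and that this $\mu$ is a maximiser.

For $\mu=\delta_{u_1}$ we have $S_\mu(u)=\chi(u-u_1)$. By the triangle inequality, one of the two points $u=\pm\sigma u_0/2$ gives $S_\mu(u)-u^\top\mathcal Iu\ge\sigma^2/4$. For $u_1=0$ the maximum is $\max_{r\ge0}(\sigma r-r^2)=\sigma^2/4$. ∎
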